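# A sharp storage threshold at half a pattern per spin in the rate equation of a degenerate multi-mode spin-boson memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly driven spins coupled to lossy bosonic modes obey a non-thermal rate equation, in which signatures of associative memory have been observed numerically. We determine how many unbiased random patterns this equation can hold when the modes are identical, the bath parameters are fixed and the couplings are optimized. If every single-spin error must be repaired $K$ times faster than it is created, the capacity is $1/2+\Theta(K^{-1/5})$ patterns per spin for large $K$, over all couplings and any number of modes. Below load $1/2$, explicit couplings correct a linear number of arbitrary errors and retain the exact pattern for a stretched-exponential time, at any bath temperature. Above load $1/2$, exact recall is impossible by any sequence of flips, provided that the spins have nearly equal coupling strengths and the normalized coupling matrix is bounded.

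---

*Introduction—* Spins that share a set of bosonic modes acquire an interaction resembling that of the Hopfield neural network. Fiorelli, Marcuzzi, Rotondo, Carollo and Lesanovsky [1] derived a rate equation for such spins in the presence of boson loss and gain. In simulations with 50 spins and two patterns they found overlaps of about $0.5$. This raises the question of how accurate such a memory can be made, and how much it can store.

For thermal networks there are well-known benchmarks. The Hebb rule reaches about $0.14$ patterns per spin, with some errors [2]. The projection rule reaches $1$ [3,4], and Gardner's optimization over all couplings gives $2$ [5].

Later work on open quantum systems has addressed other regimes. Carollo and Lesanovsky proved mean-field theory exact for a fixed number of modes and found a retrieval transition [6]. Marsh *et al.* showed that cavity-coupled spin ensembles relax by steepest descent, which improves recall [7], and observed high capacity for the native minima of a small spin glass [8]. Bödeker, Fiorelli and Müller computed optimal capacities by the replica method, for dissipation of Glauber type [9]. To our knowledge, no capacity theorem was available for the dynamics of Ref. [1].

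Here we prove matching upper and lower bounds for that dynamics. The bath strongly favors the repair of an error only near a resonance, where the local field on a spin equals its self-coupling. Since the coupling matrix is positive semidefinite, at most half of its spectrum can meet this condition.

*The spin-boson memory: a brief recap—* We take $N$ spins and $M$ modes of unit frequency, with

$$H=\sum_k a_k^\dagger a_k+\sum_{i,k}g_{ik}\sigma_i^z(a_k+a_k^\dagger)+\Omega\sum_i\sigma_i^x .$$

Every mode loses bosons at rate $\gamma$ and gains them at rate $\kappa$, where $\gamma>\kappa\ge0$ are fixed. Put $\eta=\gamma-\kappa$, $b=(\gamma+\kappa)/\eta$ and $\chi=16/(\eta^2+4)$.

The couplings enter through $J=gg^T$. This matrix is positive semidefinite, and every such matrix can be realized with $M=N$ modes. We assume $J_{ii}>0$. For $\sigma\in\{\pm1\}^N$ define

$$u_i(\sigma)=\sigma_i(J\sigma)_i/J_{ii}.$$

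To second order in $\Omega$, and with time in units of $\Omega^{-2}$, spin $i$ flips at rate $W_i(\sigma)=w_{J_{ii}}(u_i(\sigma))$, where

$$w_D(u)=2\,\mathrm{Re}\int_0^\infty e^{i\chi Dut-4D\Psi(t)}dt,\qquad 
\Psi(t)=\int_0^t(t-t')e^{-\eta t'/2}(b\cos t'+i\sin t')\,dt'. \tag{1}$$

This is the rate of Ref. [1], in whose notation $4\Psi=2\nu[f(t)+t]+i\chi[s(t)+t]$. All our theorems concern the Markov chain with these rates.

Write $\sigma^{(i)}$ for $\sigma$ with spin $i$ flipped, and let $E(\sigma)=-\frac14\sum_{i\ne j}J_{ij}\sigma_i\sigma_j$. Then

$$E(\sigma^{(i)})-E(\sigma)=J_{ii}\,[u_i(\sigma)-1],\qquad u_i(\sigma^{(i)})=2-u_i(\sigma). \tag{2}$$

The patterns $\xi_1,\dots,\xi_p$ are independent and uniform in $\{\pm1\}^N$, with $p=\lfloor\alpha N\rfloor$ and fixed load $\alpha>0$. They form the columns of a matrix $\Xi$. For $\alpha\le3/4$ we set $Y=\Xi(\Xi^T\Xi)^{-1}$, so that $P=\Xi Y^T$ projects onto their span. "With high probability" (w.h.p.) refers to the patterns as $N\to\infty$. The positive constants $c,C$ depend only on $\gamma,\kappa$ and may change between occurrences.

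*Resonance and stability—* For small $\eta$, Ref. [10] found by asymptotic approximation that the rate has a Gaussian peak at $u=0$ and inverse-quartic tails. We need rigorous bounds that are uniform in the coupling strength.

**Lemma 1.** Let $n(y)=1/(y^2+y^4)$. For all $D>0$ and all real $u$,

$$c\,D\,n\big(D|u|+\min(D,\sqrt D)\big)\le w_D(u)\le C\,D\,n(Du)\,(1+1/|u|). \tag{3}$$

Moreover, $w_D(u)\ge cD^{-1/2}$ when $D\ge C$ and $|u|\le D^{-1/2}$.

Following Gardner's approach, we first impose a condition on each spin of each pattern. Call $\xi$ *$K$-stable* if $W_i(\xi^{(i)})\ge K\,W_i(\xi)$ for every $i$. Under Glauber dynamics, any strict local energy minimum becomes $K$-stable once the couplings are scaled up. Here the condition is much more restrictive.

**Theorem 1.** Fix $K\ge K_0(\gamma,\kappa)$.

(i) If $\alpha\le\frac12+cK^{-1/5}$, then w.h.p. some couplings with $M=N$ make all patterns $K$-stable.

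(ii) If $\alpha\ge\frac12+CK^{-1/5}$, then w.h.p. no couplings do so, for any $M$.

*Proof.* We may assume $\alpha\le3/4$, discarding patterns in (ii) if necessary. By Lemma 2 of the Supplemental Material, w.h.p. $\max_i|P_{ii}-\alpha|=o(1)$ and $\max_i\sum_\mu|Y_{i\mu}|\le C$.

(ii) Put $d=|u-2|$. Since $n(x)/n(y)\le(y/x)^4$ for $0<x\le y$, Eq. (3) gives

$$\frac{w_D(2-u)}{w_D(u)}\le C\,\frac{n(Dd)\,(1+1/d)}{n(D(3+d))}\le C(1+1/d)^5$$

for every $D$. By Eq. (2), a $K$-stable pattern therefore satisfies the resonance condition

$$|u_i(\xi)-2|\le CK^{-1/5}\quad\text{for all } i. \tag{4}$$

Positivity of $J$ gives $\mathrm{tr}(JP)\le\mathrm{tr}\,J$. We also have $\mathrm{tr}(JP)=\sum_{i,\mu}J_{ii}u_i(\xi_\mu)\xi_{i\mu}Y_{i\mu}$ and $\sum_\mu\xi_{i\mu}Y_{i\mu}=P_{ii}$. Hence

$$\sum_iJ_{ii}(2P_{ii}-1)\le\sum_{i,\mu}J_{ii}\,|u_i(\xi_\mu)-2|\,|Y_{i\mu}| . \tag{5}$$

Inserting (4) and dividing by $\mathrm{tr}\,J$ yields $2\alpha-1-o(1)\le CK^{-1/5}$.

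(i) For $0\le\delta\le1/2$ take

$$J=D\Big[(1-\delta)P+\mathrm{diag}\big(1-(2-\delta)P_{ii}\big)\Big]. \tag{6}$$

This matrix is w.h.p. positive semidefinite when $\alpha<1/(2-\delta)$. It has $J_{ii}=D(1-P_{ii})$ and $u_i(\xi_\mu)=2-\delta$ for all $i,\mu$.

Choose $\delta=D^{-1/2}$ with $D$ large. By Lemma 1, an error is repaired at rate at least $cD^{-1/2}$ and created at rate at most $CD^{-3}$. Thus $D=CK^{2/5}$ gives $K$-stability at every load $\alpha\le\frac12+\frac\delta4$. ∎

The off-diagonal part of (6) is the projection rule [3,4]. The added diagonal leaves $E$ unchanged and tunes the repairs to resonance. Kanter and Sompolinsky [4] also met a threshold at $1/2$, for that particular rule with self-couplings kept in a threshold update. Theorem 1 covers all rules. Non-monotonic responses to the local field, which arise here from the bath, have been studied by design in classical networks [11].

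Equation (4) has an optical meaning. The coherent occupation $\sum_k|\langle a_k\rangle|^2$ in a configuration $\sigma$ is proportional to $\sigma^TJ\sigma=\sum_iJ_{ii}u_i(\sigma)$, whose average over all $\sigma$ is $\mathrm{tr}\,J$. A $K$-stable pattern is therefore only $2+O(K^{-1/5})$ times as bright as the average configuration.

The couplings of Ref. [1] miss this condition. There $M=p$, the $g_{i\mu}$ are random signs plus Gaussian noise, and $\xi_{i\mu}=\mathrm{sign}\,g_{i\mu}$. For noise variance at most one, w.h.p.

$$\xi_1^TJ\xi_1\ge\Big(\sum_i|g_{i1}|\Big)^2\ge(1-o(1))N^2,\qquad \mathrm{tr}\,J\le(2+o(1))Np .$$

If $p\le0.14N$, some spin has $u_i(\xi_1)>3$. The stability $K$ is then bounded by a constant, however the couplings are rescaled.

*Retrieval dynamics—* Stability against one error does not imply retrieval from many. Errors detune each other, and they can bring correct spins into resonance. Nevertheless, the couplings (6) have extensive basins of attraction.

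**Theorem 2.** Let $\alpha<1/2$, and take $J$ from (6) with $\delta=0$ and $D\ge N$. W.h.p., for every pattern $\xi$ and every initial configuration differing from it in at most $cN$ spins,

$$\Pr[\sigma(t)\ne\xi]\le CND^{-5/2}+e^{-c\sqrt N}\qquad\text{for all } D^3\le t\le D^3e^{c\sqrt N}.$$

The time $D^3$ is the scale on which each individual spin leaves the pattern. The long lifetime is thus due to continual repair. For $D=M=N$ the $g_{ik}$ have mean square of order one, as in Ref. [1], and the probability that any spin is wrong is $O(N^{-3/2})$. This includes the hot bath $\kappa/\gamma=0.9$ used there.

The proof combines an energy barrier, as in Ref. [12], with the fact that every fast flip lowers the energy, even when it creates an error.

*Breakdown above half load—* Theorem 1 leaves open the possibility of repairing an error indirectly, through a cascade of other flips. We exclude this for homogeneous couplings.

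Say that $\xi$ is *recalled with error $\varepsilon$* if, for each $i$, there is a $T>0$ such that the chain started at $\xi^{(i)}$ spends an expected fraction at most $\varepsilon$ of $[0,T]$ away from $\xi$. Neither the route nor the time scale is restricted.

**Theorem 3.** For every $\alpha>1/2$ and $\Lambda\ge1$ there is an $\varepsilon>0$ such that w.h.p. the following holds. No couplings satisfying

$$D\le J_{ii}\le(1+\varepsilon)D\ \text{ for all } i,\qquad\|J\|\le\Lambda D \tag{7}$$

for some $D>0$ recall all patterns with error $\varepsilon$.

The couplings of Theorem 2 w.h.p. satisfy (7) with $\Lambda=4$ and any fixed $\varepsilon$, taking $\min_iJ_{ii}$ as the scale. They recall every pattern with error $o(1)$. Within this class, the dynamical capacity for exact recall is therefore exactly $1/2$.

*Conclusions—* With optimized couplings, the partial retrieval of two patterns seen in Ref. [1] becomes exact retrieval at any load below $1/2$, for every fixed bath. The same value limits strong stability for all couplings, and exact recall for homogeneous ones. It is half the load that the same Ising energy supports under low-temperature Glauber dynamics [4].

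Our upper bounds do not address recall with a finite density of errors, or indirect repair outside the class (7). Non-identical modes, $N$-dependent baths and higher orders in $\Omega$ are also outside their scope.

**References**

[1] E. Fiorelli, M. Marcuzzi, P. Rotondo, F. Carollo, and I. Lesanovsky, Phys. Rev. Lett. **125**, 070604 (2020); arXiv:2003.01004.

[2] D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).

[3] L. Personnaz, I. Guyon, and G. Dreyfus, J. Physique Lett. **46**, 359 (1985).

[4] I. Kanter and H. Sompolinsky, Phys. Rev. A **35**, 380 (1987).

[5] E. Gardner, J. Phys. A **21**, 257 (1988).

[6] F. Carollo and I. Lesanovsky, Phys. Rev. Lett. **126**, 230601 (2021).

[7] B. P. Marsh *et al.*, Phys. Rev. X **11**, 021048 (2021).

[8] B. P. Marsh *et al.*, arXiv:2509.12202.

[9] L. Bödeker, E. Fiorelli, and M. Müller, arXiv:2210.07894.

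[10] E. Fiorelli, P. Rotondo, F. Carollo, M. Marcuzzi, and I. Lesanovsky, Phys. Rev. Research **2**, 013198 (2020).

[11] M. Morita, Neural Networks **6**, 115 (1993).

[12] C. M. Newman, Neural Networks **1**, 223 (1988); J. Komlós and R. Paturi, *ibid.* **1**, 239 (1988).

[13] G.-L. Ingold and Yu. V. Nazarov, in *Single Charge Tunneling* (Plenum, 1992).

[14] M. Rudelson and R. Vershynin, Comm. Pure Appl. Math. **62**, 1707 (2009).

[15] M. Rudelson and R. Vershynin, Electron. Commun. Probab. **18**, no. 82 (2013).

---

# Supplemental Material

## I. Bounds on the rates

Here we prove Lemma 1. As in the $P(E)$ theory of tunneling [13], we read the rate as a probability density. Put $\Gamma=\eta/2$ and

$$h(x)=\frac{\Gamma}{2\pi}\left[\frac{b+1}{(x-1)^2+\Gamma^2}+\frac{b-1}{(x+1)^2+\Gamma^2}\right].$$

For $t\ge0$ we have $\Psi''(t)=\int h(x)e^{ixt}dx$, and $\Psi(0)=\Psi'(0)=0$. Hence

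$$\Psi(t)=\int(1+ixt-e^{ixt})\,\frac{h(x)}{x^2}\,dx .$$

With $\lambda=4D$, the function $\phi=e^{-\lambda\Psi}$ is thus the characteristic function of a centered, infinitely divisible variable $X$. Its variance is $\lambda b$, and its Lévy density is $\lambda h(x)/x^2\ge c\lambda n(x)$.

For $t\ge0$,

$$\mathrm{Re}\,\Psi\ge c\min(t^2,t),\qquad|\Psi'|\le C\min(t,1),\qquad|\Psi^{(k)}|\le Ce^{-\Gamma t}\quad(2\le k\le5). \tag{S1}$$

The first bound follows by restricting the integral to $|x|\le\min(1,1/t)$, and the others follow from (1). So $X$ has a continuous density $\varrho$, and $w_D(u)=2\pi\varrho(-\chi Du)$. Rescaling the argument of $n$ by a constant changes $n$ by a bounded factor. It therefore suffices to bound $\varrho$.

*Upper bound.* The derivative $\phi^{(k)}$ is a sum of terms proportional to $\lambda^{j+m}(\Psi')^j\Psi^{(k_1)}\cdots\Psi^{(k_m)}\phi$, with all $k_l\ge2$ and $j+\sum_lk_l=k$. We integrate their absolute values over $t>0$ using (S1).

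- For $\lambda\ge1$, each integral is at most $C\lambda^{j+m-(j+1)/2}\le C\lambda^{(k-1)/2}$.
- For $\lambda\le1$, it is at most $C\lambda$ if $m\ge1$, and at most $C\lambda^{k-1}$ if $m=0$.

Integration by parts gives

$$\pi\varrho(-y)=\mathrm{Re}\left[\sum_{l<k}(i/y)^{l+1}\phi^{(l)}(0^+)+(i/y)^k\int_0^\infty e^{iyt}\phi^{(k)}(t)\,dt\right].$$

The terms $l=0,1,2$ have no real part, because $\phi(0)=1$, $\phi'(0)=0$ and $\phi''(0)=-\lambda b$. Also $\phi'''(0^+)=O(\lambda)$ and $\mathrm{Im}\,\phi^{(4)}(0^+)=O(\lambda)$. Taking $k=5$ gives

$$\varrho(y)\le C\lambda y^{-4}+C\lambda(1+\lambda)|y|^{-5},$$

which we use for $|y|\ge1$. For $|y|\le1$ and $\lambda\le1$, taking $k=2$ gives $\varrho(y)\le C\lambda/y^2$. For $|y|\le1\le\lambda$ we use $\varrho\le\int|\phi|\le C$. In all cases $\varrho(y)\le C\lambda n(y)(1+\lambda/|y|)$, as required.

*Lower bound.* Chebyshev's inequality gives $\Pr(|X|>R)\le\lambda b/R^2$. The truncation inequality gives

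$$\Pr(|X|>R)\le\frac R2\int_{-2/R}^{2/R}|1-\phi|\,dt\le\frac{C\lambda}R .$$

So $\Pr(|X|\le R)\ge1/2$ for $R=C\min(\lambda,\sqrt\lambda)$.

Fix $y$ and put $m=c\lambda n(|y|+R)$. For small $c$, the Lévy density is at least $m$ on $[y-R,y+R]$. Since $\lambda Rn(R)$ is bounded, we may also assume $2Rm\le1/4$.

Split $X=X'+X''$ into independent parts, where $X''$ is compound Poisson with jump intensity $m$ on this interval. Then $\Pr(|X'|\le R)\ge\frac12-2Rm\ge\frac14$. Keeping only the event that $X''$ has exactly one jump gives

$$\varrho(y)\ge e^{-2Rm}\,m\,\Pr(|X'|\le R)\ge c\lambda n(|y|+R).$$

*The peak.* As $\lambda\to\infty$, $\phi(t/\sqrt\lambda)\to e^{-bt^2/2}$. By (S1) it is dominated by $e^{-c\min(t^2,|t|)}$. Hence $\sqrt\lambda\,\varrho(\sqrt\lambda\,x)$ converges uniformly to a Gaussian density, which proves the last assertion. ∎

## II. Geometry of the random patterns

Let $x_i$ and $y_i$ denote the rows of $\Xi$ and $Y$, and let $A=\Xi^T\Xi$.

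**Lemma 2.** Let $0<\alpha\le3/4$. There is an absolute constant $\varepsilon_0>0$ such that the following hold.

(a) W.h.p., $cN\le A\le CN$ and $|x_i\cdot x_j|\le p/3$ for all $i\neq j$. In particular, $\|y_i\|^2\le C/N$ and $\sum_\mu|Y_{i\mu}|\le C$.

(b) W.h.p., every principal submatrix $P_{SS}$ with $1\le|S|\le\varepsilon_0N$ satisfies $\|P_{SS}-p/N\|\le C(|S|/N)^{1/3}$.

(c) For each $a>0$ there is a $\zeta>0$ such that w.h.p. $\sum_{(i,\mu)\in Z}Y_{i\mu}^2\le a^2$ for every set $Z$ of at most $\zeta N^2$ pairs.

*Proof.* We use two published estimates.

- An $m\times p$ matrix of independent signs with $p\le0.8m$ has all its singular values in $[c\sqrt m,C\sqrt m]$, except with probability $Ce^{-cm}$ [14].
- If $z$ has independent, centered, unit-variance, uniformly subgaussian entries, then $\Pr(|z^TBz-\mathrm{tr}B|>t)\le2\exp[-c\min(t^2/\|B\|_F^2,\,t/\|B\|)]$. This is the Hanson–Wright inequality [15].

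Let $A_S=\sum_{i\notin S}x_ix_i^T$. For small $\varepsilon_0$, the first estimate and a union bound show that w.h.p. $cN\le A_S\le CN$ for all $|S|\le\varepsilon_0N$. Together with Hoeffding's inequality and $y_i=A^{-1}x_i$, this proves (a).

(b) Let $s=|S|$, let $\Xi_S$ consist of the rows in $S$, and put $B_S=\Xi_SA_S^{-1}\Xi_S^T$. The Woodbury identity gives $P_{SS}=B_S(1+B_S)^{-1}$.

Condition on the rows outside $S$, with $A_S\ge cN$. Apply Hanson–Wright with $t=(s/N)^{1/3}$ to $z=\Xi_S^Tv$, for $v$ in a $\frac14$-net of the unit sphere of size at most $9^s$. We obtain $\|B_S-\mathrm{tr}A_S^{-1}\|\le2(s/N)^{1/3}$ for all $S$, except with probability

$$\sum_{1\le s\le\varepsilon_0N}2\,(9eN/s)^se^{-cs(N/s)^{1/3}}=o(1),$$

provided $\varepsilon_0$ is small.

The matrix $A_S^{-1}-A^{-1}$ has rank at most $s$ and norm at most $C/N$. So $\mathrm{tr}A_S^{-1}$ is within $Cs/N$ of $\tau=\mathrm{tr}A^{-1}$. All eigenvalues of $P_{SS}$ are therefore within $C(s/N)^{1/3}$ of $\tau/(1+\tau)$. Averaging over singletons and using $\mathrm{tr}P=p$ shows that $\tau/(1+\tau)=p/N+O(N^{-1/3})$.

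(c) The vector $y_i$ equals $A_{\{i\}}^{-1}x_i$ times a number in $(0,1]$. Given the other rows and a unit vector $v$, the quantity $v\cdot A_{\{i\}}^{-1}x_i$ is a weighted sum of random signs with variance at most $C/N^2$.

Fix a small $\beta>0$. Apply Hoeffding's inequality, with a union bound over $i$, over sets of $\lceil\beta N\rceil$ coordinates, and over $\frac12$-nets on these sets. W.h.p., any $\lceil\beta N\rceil$ entries of any $y_i$ have squared sum at most $C\beta\log(e/\beta)/N$.

If $|Z|\le\beta^2N^2$, at most $\beta N$ rows contain more than $\beta N$ pairs of $Z$, and each contributes at most $C/N$. Hence $\sum_ZY_{i\mu}^2\le C\beta\log(e/\beta)$. Take $\beta$ small and $\zeta=\beta^2$. ∎

## III. Retrieval below half load

Here we prove Theorem 2. We work on the events of Lemma 2(a,b) and measure time in units of $D^3$. Put $Q=1-P$, so that $Q_{ii}\in[\frac12,1]$ and $J_{ii}=DQ_{ii}$. Lemma 1 gives

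$$W_i\ge c\,(|u_i|+N^{-1/2})^{-4},\qquad W_i\le Cu_i^{-4}\ \text{ if }|u_i|\ge\tfrac12,\qquad W_i\ge cD^{5/2}\ \text{ if }u_i=0. \tag{S2}$$

Conjugating by $\mathrm{diag}(\xi)$ preserves Lemma 2(b), so we may assume $\xi=(1,\dots,1)^T$. Let $S$ be the set of wrong spins and $s=|S|$. Then

$$u_i=\frac2{Q_{ii}}\sum_{j\in S\setminus\{i\}}P_{ij}\quad(i\in S),\qquad u_i=2-\frac2{Q_{ii}}\sum_{j\in S}P_{ij}\quad(i\notin S). \tag{S3}$$

Define $\Phi=\mathbf 1_S^TQ\mathbf 1_S=[E(\sigma)-E(\xi)]/D$. Flipping spin $i$ changes $\Phi$ by $\Delta=Q_{ii}(u_i-1)$, and $|\Delta|\le2\sqrt s+1\le3\sqrt N$. Let $q>0$ be a small constant and $s_*=\lfloor q^3N\rfloor$. By Lemma 2(b),

$$s/3\le\Phi\le s\qquad\text{for } s\le s_*. \tag{S4}$$

*Drift.* Suppose $1\le s\le s_*$. By (S3) and Lemma 2(b), $\sum_{i\in S}u_i^2\le Cs(s/N)^{2/3}$. So at least half of the wrong spins have $|u_i|\le C(s/N)^{1/3}$. By (S2), for small $q$,

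$$\sum_iW_i\ge cs(N/s)^{4/3}\ge cN/q\ge2N. \tag{S5}$$

The upper bound in (S2) now shows that the next flip has $|u_i|>\frac12$ with probability at most $Cq$. It also gives $\mathbb E\max(\Delta,0)\le Cq$. Every flip with $|u_i|\le\frac12$ has $\Delta\le-\frac14$.

Put $\beta=1/(3\sqrt N)$. Using $e^x\le1+2x$ on $[0,1]$ and $e^{-\beta/4}\le1-\beta/5$, we find for small $q$

$$\mathbb E\,e^{\beta\Delta}\le1+2Cq\beta-(1-Cq)\beta/5\le e^{-\beta/6}.$$

Let $\Phi_k$ be the value after $k$ flips, and stop when $s$ reaches $0$ or $s_*$. The stopped process $\exp[\beta(\Phi_k+k/6)]$ is a supermartingale. Starting from $s_0\le s_*/6$ errors, (S4) gives

$$\Pr(\text{stop at }s_*)\le e^{-\beta s_*/6},\qquad\Pr(\text{more than }N\text{ flips before stopping})\le e^{-\beta(N-s_*)/6}. \tag{S6}$$

Both bounds are at most $e^{-c\sqrt N}$. Jensen's inequality also gives $\mathbb E\Delta\le-1/6$, so the mean number of flips before stopping is at most $6s_0$.

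By (S5), the first $N$ holding times before stopping sum to more than $1$ with probability at most $e^{-cN}$. The chain therefore reaches $\xi$ by time $1$, except with probability $e^{-c\sqrt N}$.

*Retention.* At $\xi$ all $u_i$ equal $2$, so excursions from $\xi$ start at rate at most $CN$. By (S6), the probability that an excursion started before time $t$ reaches $s_*$ errors is at most $CNte^{-c\sqrt N}$.

Each excursion begins with one error. By (S3), the wrong spin has $u_i=0$, and all others have $u_j\ge1$. The first holding time thus has mean at most $CD^{-5/2}$, and the first flip returns to $\xi$ except with probability $CND^{-5/2}$. Otherwise, on average at most 12 further flips occur before stopping, each with mean holding time at most $1/(2N)$. A stopped excursion therefore has mean duration at most $CD^{-5/2}$.

Integrating over its starting time, the probability that a stopped excursion covers time $t$ is at most $CN\cdot CD^{-5/2}$. Adding the failure probabilities and decreasing $c$ proves the theorem. ∎

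## IV. No exact recall above half load

Here we prove Theorem 3. Discarding patterns if necessary, assume $\alpha\le3/4$, and work on the events of Lemma 2.

We choose constants in this order: small $\delta\le\frac14$ and $a$, then a large integer $\ell$, then a small $\varepsilon\le\delta$. Constants $C'$ may depend on $\delta,\ell,\Lambda$, but not on $\varepsilon$, $D$ or $N$.

Suppose that $J$ satisfies (7) and recalls all patterns with error $\varepsilon$. With $r=Dn(D)$, Lemma 1 and (7) give, in every configuration,

$$cr(1+|u_i|)^{-4}\le W_i\le Cr(1+1/|u_i|)^5,\qquad\sum_iu_i^2\le\Lambda^2N. \tag{S7}$$

Call a flip of spin $j$ *resonant* if $|u_j|\le\delta$ just before it. By (2), it lowers the energy by at least $(1-\delta)J_{jj}$.

*Step 1: most single errors can be removed by resonant flips alone.* Fix a pattern $\xi=\xi_\mu$. Let $U$ be the set of configurations from which no sequence of resonant flips leads to $\xi$; in particular $\xi\notin U$. Put $I_\mu=\{i:\xi^{(i)}\in U\}$. Only non-resonant flips can leave $U$, so the exit rate from $U$ is at most $C'rN$.

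If $I_\mu$ is nonempty, start the chain at some $\xi^{(i)}\in U$ and run it for the time $T$ in the definition of recall. On every trajectory, there are no more entries into $U$ than exits from it. Taking expectations,

$$(1-\varepsilon)\,T\sum_{j\in I_\mu}W_j(\xi)\le\varepsilon T\,C'rN .$$

By (S7), at most $\Lambda^2\varepsilon^{1/3}N$ spins have $|u_j(\xi)|>\varepsilon^{-1/6}$, and all others have $W_j(\xi)\ge cr\varepsilon^{2/3}$. Therefore

$$|I_\mu|\le C'\varepsilon^{1/3}N. \tag{S8}$$

For $i\notin I_\mu$, a resonant path from $\xi^{(i)}$ to $\xi$ releases the total energy $J_{ii}[u_i(\xi)-1]$. It flips spin $i$ at least once, and every step releases at least $(1-\delta)D$. Hence

$$u_i(\xi)\ge2-\delta,\qquad\text{and the path has at most }4u_i(\xi)\text{ steps.} \tag{S9}$$

*Step 2: an indirect repair needs two nearly parallel coupling vectors.* Join distinct spins $i,j$ by an edge if $|J_{ij}|>\delta D/(2\ell)$. Since $\sum_jJ_{ij}^2\le\Lambda^2D^2$, all degrees are at most $(2\ell\Lambda/\delta)^2$.

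Exclude the spins within graph distance $\ell$ of $I_\mu$, and those with $u_i(\xi)>\ell/4$. By (S7) and (S8), this excludes at most $(16\Lambda^2/\ell^2+C'\varepsilon^{1/3})N$ spins.

For any remaining $i$, take a resonant path from $\xi^{(i)}$ to $\xi$. By (S9), the set $F$ of spins that it flips contains $i$ and has at most $\ell$ elements. Let $F_0$ be the component of $i$ in the graph induced on $F$, and let $j$ be the first spin of $F_0$ to flip. Then $j\notin I_\mu$.

Each spin flipped earlier is non-adjacent to $j$, and so changes $u_j$ by at most $\delta/\ell$. Thus $|u_j(\xi^{(i)})|\le2\delta$. There are two cases.

- If $j=i$, then $|u_i(\xi)-2|\le2\delta$ by (2).
- If $j\neq i$, then (S9) gives $2|J_{ij}|/J_{jj}\ge u_j(\xi)-u_j(\xi^{(i)})\ge2-3\delta$. Hence $|J_{ij}|\ge(1-2\delta)D$.

Call two distinct spins *twins* if they satisfy the last inequality.

*Step 3: few spins have a twin.* Let $i,j$ be twins, $z=\mathrm{sign}\,J_{ij}$ and $v=e_i-ze_j$. Then $v^TJv\le6\delta D$, so Lemma 2(a) gives

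$$\sum_\mu(v^TJ\xi_\mu)^2\le CN\,\|J\|\,v^TJv\le C\Lambda\delta ND^2. \tag{S10}$$

Again by Lemma 2(a), at least $p/3$ patterns have $\xi_{i\mu}=-z\xi_{j\mu}$. If $i,j\notin I_\mu$ for such a pattern, then (S9) gives

$$|v^TJ\xi_\mu|=J_{ii}u_i(\xi_\mu)+J_{jj}u_j(\xi_\mu)\ge3D.$$

For $\delta$ small in terms of $\Lambda$, (S10) allows this for at most $p/6$ patterns. So one of $i,j$ lies in at least $p/12$ of the sets $I_\mu$. By (S8), at most $C'\varepsilon^{1/3}N$ spins have that property. Each spin has at most $4\Lambda^2$ twins, so at most $C'\varepsilon^{1/3}N$ spins have a twin.

*Step 4: the trace inequality.* By Steps 2 and 3, the set $Z$ of pairs $(i,\mu)$ with $|u_i(\xi_\mu)-2|>2\delta$ satisfies

$$|Z|\le(16\Lambda^2/\ell^2+C'\varepsilon^{1/3})N^2.$$

Choose $\ell$ and then $\varepsilon$ so that $|Z|\le\zeta N^2$, with $\zeta=\zeta(a)$ from Lemma 2(c). By (S7), $\sum_{i,\mu}(u_i(\xi_\mu)-2)^2\le(\Lambda+2)^2N^2$.

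Now apply (5), using Cauchy–Schwarz on $Z$ and Lemma 2(a) off $Z$. After division by $ND$ we obtain

$$2\alpha-1-o(1)\le C\delta+2(\Lambda+2)a .$$

This is false when $\delta$ and $a$ are chosen small in terms of $\alpha$ and $\Lambda$. The events used depend only on the patterns, so the contradiction applies to all admissible $J$ simultaneously. ∎
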